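# Step Sizes and Nonnegative Momentum Cannot Replace Homotopy Continuation in Sparse Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal gradient methods for ℓ₁-regularized least squares often stall unless the regularization parameter is lowered gradually. We prove that, in the worst case, no choice of step sizes, nonnegative momentum or restarts removes this stall for a method started at zero. The choices may even use knowledge of the solution.

Let $\Lambda$ be the ratio of the largest useful regularization parameter to the target one. We consider noiseless problems with bounded spectral norm and a restricted eigenvalue condition with constant $1/\kappa$. Reaching the usual recovery accuracy without continuation takes $\Theta(\sqrt{\kappa\Lambda})$ steps. With the best nonincreasing schedule that is fixed in advance and has at most $K\le c\ln\Lambda$ values, it takes $\Theta(\sqrt\kappa\,K\Lambda^{1/(2K)})$ steps. These lower bounds use exponentially large dimension. A nearly isometric instance of dimension $O(\Lambda^{2/5})$, whose signal has one nonzero entry, already forces $\Omega(\Lambda^{2/5})$ steps without continuation.

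## 1. Introduction

We study first-order methods for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad \phi_\lambda(x)=f(x)+\lambda\|x\|_1,\qquad f(x)=\tfrac12\|Ax-b\|^2, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm and $b=A\bar x$ for a vector $\bar x$ with $\bar s$ nonzero entries. The origin solves (1) exactly when $\lambda\ge\lambda_{\max}=\|A^Tb\|_\infty$. We write

$$\Lambda=\lambda_{\max}/\lambda .$$

The restricted eigenvalues $\rho_-(A,s)$ and $\rho_+(A,s)$ are the smallest and largest values of $\|Ax\|^2$ over unit vectors with at most $s$ nonzero entries.

*Homotopy continuation* approaches (1) through a decreasing sequence of regularization parameters (Hale et al., 2008; Wright et al., 2009). Xiao & Zhang (2013) proved that it converges linearly under a restricted eigenvalue condition. Lin & Xiao (2014) combined it with an adaptive accelerated proximal gradient (APG) method. Their algorithm has $O(\ln\Lambda)$ stages, each costing about the square root of a restricted condition number.

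In the experiments of Lin and Xiao, the methods without continuation cross a long plateau before they speed up. Their theory stops at the same place, since their Theorem 3 requires a starting point that is already nearly optimal. It is natural to ask whether a better line search, momentum rule or restart scheme would make continuation unnecessary, or at least allow far fewer stages.

Classical oracle lower bounds (Nemirovski & Yudin, 1983; Nesterov, 2004) cannot answer this, because they apply equally to methods with and without continuation. Slow phases of particular algorithms have been analyzed by Tao et al. (2016) for (1), and by Kang & Yang (2026) for conic programs. Fountoulakis & Martínez-Rubio (2026) give ℓ₁-regularized problems on which acceleration increases the work. Lower bounds for whole families of step sizes or momentum coefficients are known in smooth optimization when these parameters are fixed in advance (Arjevani & Shamir, 2016; Ma & Chen, 2026; Jeong & Hong, 2026). We know of no earlier result that separates continuation from adaptive step-size rules.

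Our first contribution is such a separation. We consider methods that start at zero and combine past proximal gradient steps with nonnegative weights. We construct one instance, satisfying the assumptions of Lin and Xiao with restricted condition number $O(\kappa)$, on which all these methods need $\Omega(\sqrt{\kappa\Lambda})$ steps without continuation. The steps may be arbitrarily long, and the intermediate iterates arbitrarily large. With continuation, $O(\sqrt\kappa\ln\Lambda)$ steps suffice on the same instance.

Our second contribution determines the cost of using few stages. On the problem class of Section 2, the best nonincreasing schedule that is fixed in advance and has at most $K\le c\ln\Lambda$ values needs

$$\Theta\big(\sqrt\kappa\,K\,\Lambda^{1/(2K)}\big)$$

steps. For $K\le c\ln\Lambda/\ln\ln\Lambda$, adapting the schedule to the instance saves at most a factor $O((\ln\Lambda)^{1/4})$. The lower bounds are the new part. The matching upper bound is a standard restart argument.

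## 2. Proximal gradient methods with arbitrary step sizes and momentum

Let $\mathrm{shrink}(v,\alpha)_i=\mathrm{sgn}(v_i)\max\{|v_i|-\alpha,0\}$.

**Definition 1.** A *cone method* starts with $\mathcal C_0=\{0\}$. At step $k=0,1,\dots$ it chooses points $y_k,v_k\in\mathcal C_k$, a step size $h_k>0$ and a parameter $\lambda_k\ge0$, and sets

$$x_{k+1}=\mathrm{shrink}\big(v_k-h_k\nabla f(y_k),\,h_k\lambda_k\big),\qquad g_k=\frac{v_k-x_{k+1}}{h_k},\qquad \mathcal C_{k+1}=\mathcal C_k-\mathbb R_+g_k .$$

After $T$ steps it may return any point of $\mathcal C_T$. All choices may depend on $A$, $b$ and $\bar x$.

Each $\mathcal C_k$ is a convex cone. When $v_k=y_k$, the vector $g_k$ is the usual composite gradient mapping. In every case,

$$g_k=\nabla f(y_k)+\lambda_k\xi_k\quad\text{for some }\xi_k\text{ with }\|\xi_k\|_\infty\le1. \tag{2}$$

For example, take $y_k=v_k=x_k+\beta_k(x_k-x_{k-1})$ with $\beta_k\ge0$ and $x_{-1}=x_0=0$. Then

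$$x_{k+1}-x_k=\beta_k(x_k-x_{k-1})-h_kg_k\in\mathcal C_{k+1}$$

by induction, so this is a cone method. It remains one if it restarts from any earlier iterate. The class therefore contains:

- the proximal gradient method with any positive step sizes, including those of Wright et al. (2009);
- FISTA (Beck & Teboulle, 2009), with or without the restarts of O'Donoghue & Candès (2015);
- the adaptive APG method of Lin and Xiao, and its homotopy version;
- the proximal heavy-ball method, obtained by taking $y_k=x_k$ instead.

Rejected line-search trials need not be counted as steps.

**Definition 2.** For an integer $\kappa\ge23$, the class $\mathcal P(\kappa)$ consists of the instances with $b=A\bar x$ and

$$\|A\|^2\le4,\qquad \rho_-(A,\,5000\,\kappa\bar s)\ge1/\kappa .$$

A point $x$ is *accurate* if $\|x-\bar x\|\le8\kappa\lambda\sqrt{\bar s}$.

These instances satisfy the conditions on the data in Assumption 1 of Lin and Xiao. In their notation, take $\gamma=\gamma_{\rm inc}=2$, $\delta'=0.2$ and $\tilde s=1500\kappa\bar s$. Their restricted condition number is then at most $4\kappa$. Our accuracy has the form of the recovery bound in their Theorem 4.

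We also use their optimality residue,

$$\omega_\lambda(x)=\min_{\xi\in\partial\|x\|_1}\|\nabla f(x)+\lambda\xi\|_\infty .$$

Below, $c$ and $\Lambda_0$ are positive absolute constants, which we have not optimized.

## 3. Lower bounds without continuation

**Theorem 1.** *For every integer $\kappa\ge23$ and every $\Lambda\ge\Lambda_0$, there is an instance in $\mathcal P(\kappa)$, with $\lambda_{\max}/\lambda=\Lambda$ and dimension $2^{O(\sqrt{\kappa\Lambda})}$, that has the following property. If a cone method uses $\lambda_k\le\lambda$ for all $k$ and takes $T\le c\sqrt{\kappa\Lambda}$ steps, then no $x\in\mathcal C_T$ is accurate, and every such $x$ satisfies*

$$\|x-\bar x\|\ge\tfrac1{11}\|\bar x\|,\qquad \phi_\lambda(x)\ge1.03\min\phi_\lambda,\qquad \omega_\lambda(x)>\lambda/2 .$$

Theorem 3 of Lin and Xiao assumes an initial residue of at most $0.2\lambda$. The origin is sparse and has residue $(\Lambda-1)\lambda$. Relaxing their assumption by a factor $\Lambda$ therefore costs a factor $\sqrt\Lambda$ in the dimension-free complexity, however the method is tuned.

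For capped step sizes, a plateau is easy to explain. Gradients of $f$ are orthogonal to the null space of $A$, so by (2) only the small terms $\lambda\xi_k$ move the iterates within that space. The difficulty is to exclude very long steps whose side effects are repaired later.

We do this by arguing backwards in time. Since $\nabla f$ is affine, every nonzero $x\in\mathcal C_t$ has the form

$$x=-\alpha\big(\nabla f(\bar y)+\lambda\bar\xi\big),\qquad \alpha>0,\quad \bar y\in\mathcal C_{t-1},\quad\|\bar\xi\|_\infty\le1 .$$

In our instance $\bar x$ has a large component in the null space. If $x$ is near $\bar x$, then $\alpha$ must be large, so $\nabla f(\bar y)$ must be small. The instance also ensures that every quickly reachable point with a small gradient is near $\bar x$. Thus the method could have been near $\bar x$ one step earlier, and repeating the argument gives a contradiction.

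The instance is built on a tridiagonal chain, as in the classical lower bounds, with two changes:

- The chain is written in a basis of Rademacher functions. Thresholding then cannot skip ahead, although the basis vectors share their coordinates.
- The chain leaves the support of $\bar x$ once in about every $\sqrt\kappa$ links. This makes the factors $\sqrt\kappa$ and $\sqrt\Lambda$ multiply.

A polynomial plateau already occurs on small and almost perfectly conditioned problems.

**Theorem 2.** *For every $\delta\in(0,1)$ and integer $s\ge1$, there is $c'>0$ such that the following holds for all sufficiently large $\Lambda$. There is an instance with $\lambda_{\max}/\lambda=\Lambda$, $\bar s=1$, $n\le\Lambda^{2/5}/c'$, $\|A\|^2\le4$ and*

$$1-\delta\le\rho_-(A,s)\le\rho_+(A,s)\le1+\delta,$$

*on which every cone method with $\lambda_k\le\lambda$ and $T\le c'\Lambda^{2/5}$ has $\|x-\bar x\|\ge\|\bar x\|/11$ for all $x\in\mathcal C_T$.*

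For $\delta=1/2$ and a large enough constant $s$, the homotopy method of Lin and Xiao reaches an accurate point on this instance in $O(\ln\Lambda)$ steps, by their Theorem 4.

## 4. Homotopy continuation with few stages

A *$K$-stage schedule* of length $T$ is a sequence

$$\lambda_{\max}\ge\lambda_0\ge\lambda_1\ge\dots\ge\lambda_{T-1}=\lambda$$

with at most $K$ distinct values. A cone method that follows it may carry momentum and memory across stages.

**Theorem 3.** *Let $\kappa\ge23$ be an integer, and fix $\lambda_{\max}$ and $\lambda$ with $\Lambda\ge\Lambda_0$.*

1. *Suppose $K\le c\ln\Lambda$. For every $K$-stage schedule of length*
$$T\le c\sqrt\kappa\,K\Lambda^{1/(2K)},$$
*there is an instance in $\mathcal P(\kappa)$ with this $\lambda_{\max}$ on which no cone method following the schedule returns an accurate point.*

2. *Suppose $K\le c\ln\Lambda/\ln\ln\Lambda$. There is one instance in $\mathcal P(\kappa)$ with this $\lambda_{\max}$ on which no cone method returns an accurate point using any $K$-stage schedule of length*
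$$T\le c\sqrt\kappa\,K\Lambda^{1/(2K)}(\ln\Lambda)^{-1/4}.$$

These instances also have exponentially large dimension. Part 2 allows both the values and the stage lengths to depend on the instance. It shows that a complexity of $\sqrt\kappa\,(\ln\Lambda)^{O(1)}$ requires $\Omega(\ln\Lambda/\ln\ln\Lambda)$ stages. In this sense, the number of stages used by Lin and Xiao is optimal up to a factor $\ln\ln\Lambda$.

Theorem 1 and Part 1 of Theorem 3 are tight up to constants.

**Theorem 4.** *For every $K\ge1$ and $\Lambda>1$, restarted FISTA returns an accurate point on every instance in $\mathcal P(\kappa)$ within $200\sqrt\kappa\,K\Lambda^{1/(2K)}$ steps. It follows a $K$-stage schedule that depends only on $\kappa$, $K$, $\lambda_{\max}$ and $\lambda$.*

The proof combines restarts with a sharpness inequality, following Roulet et al. (2020) and Adcock et al. (2023). Taking $K=\lceil\ln\Lambda\rceil$ gives $O(\sqrt\kappa\ln\Lambda)$ steps in any dimension.

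## 5. Discussion

Some sign restriction in Definition 1 is unavoidable. If a method could add a positive multiple of a gradient, it could take $v_k=u+h_k\nabla f(y_k)$ and obtain $\mathrm{shrink}(u,h_k\lambda)$. It could then threshold at any level and simulate continuation.

Our bounds do not cover quasi-Newton methods, coordinate descent or minimization over an active set. They concern constructed matrices, and make no claim about random designs. We have not determined whether the bound $\Omega(\sqrt{\kappa\Lambda})$ holds in polynomial dimension.

## 6. Appendix

### 6.1. Proof of Theorem 1

We construct a chain, prove the backward argument for it, and embed it in a sparse problem. The exponential weights below are needed only for Theorem 3.

#### 6.1.1. The chain

Fix an integer $\ell\ge1$, a real $r\ge1$, and an integer $N\ge1$ with $N\equiv1\pmod\ell$. Put $m=\ell r$. Split the nodes $0,\dots,N$ into

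$$\mathcal Q=\{1,\,1+\ell,\,1+2\ell,\dots,N\}\quad\text{and its complement }\mathcal S .$$

Define a positive vector $\nu$ by $\nu_0=1$, $\nu_1=1/\ell$ and, for $i\ge2$,

$$\nu_i^2=\frac{e^{-2i/m}}{m}\ \ (i\in\mathcal S),\qquad \nu_i^2=\frac{e^{-2i/m}}{m\ell}\ \ (i\in\mathcal Q).$$

Let $\gamma_k=\ell$ if $k$ or $k+1$ belongs to $\mathcal Q$, and $\gamma_k=1$ otherwise. Set

$$w_0=\ell^{-2},\qquad w_k=\frac{e^{-2(k+1)/m}}{m\gamma_k}\quad(1\le k<N).$$

Define the symmetric tridiagonal matrix $G$ by

$$z^TGz=\sum_{k=0}^{N-1}w_k(\psi_k-\psi_{k+1})^2,\qquad\text{where }\psi_i=z_i/\nu_i .$$

Then $G\nu=0$, and the first column of $G$ is $(\ell^{-2},-\ell^{-1},0,\dots,0)^T$. Since $w_k\le\min\{\nu_k^2,\nu_{k+1}^2\}$, we have $0\preceq G\preceq4I$. Summing geometric series gives

$$\|\nu_{\mathcal S}\|^2\le\frac32,\qquad\|\nu_{\mathcal Q}\|^2\le\frac3{2\ell^2},\qquad\|\nu\|\le2. \tag{3}$$

We use the norm

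$$\|z\|_*=\max_{0\le i\le N}\ e^{4i/m}\sum_{j\ge i}\nu_j|z_j| .$$

**Lemma 1.**

*(a) Every $z$ satisfies $\|z_{\mathcal S}\|^2\le23\ell^2\big(z^TGz+\|z_{\mathcal Q}\|^2\big)$.*

*(b) If $z_N=0$, then $\|z\|_*\le30m^2\|Gz\|_*$.*

*Proof.* (a) Fix $j\in\mathcal Q$ with $j>1$, and let $I=\{j-\ell+1,\dots,j-1\}$. For $i\in I$, telescoping and the Cauchy–Schwarz inequality give

$$\psi_i^2\le\Big(\nu_j^{-2}+\sum_{k\in I}w_k^{-1}\Big)\Big(z_j^2+\sum_{k\in I}w_k(\psi_k-\psi_{k+1})^2\Big).$$

The first factor is at most $3m\ell e^{2j/m}$. Also $\sum_{i\in I}\nu_i^2\le(\ell/m)e^{-2(j-\ell)/m}$. Hence $\sum_{i\in I}z_i^2$ is at most $3e^2\ell^2\le23\ell^2$ times the second factor.

In the same way, $z_0^2\le2\ell^2\big(z_1^2+w_0(\psi_0-\psi_1)^2\big)$. Adding these inequalities proves (a).

(b) Let $g=Gz$. The definition of $G$ gives

$$\sum_{j>k}\nu_jg_j=-w_k(\psi_k-\psi_{k+1}).$$

For every $k$, including $k=0$, we have $w_k^{-1}\le m\gamma_ke^{2(k+1)/m}$. Therefore

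$$|\psi_k-\psi_{k+1}|\le m\gamma_ke^{-2(k+1)/m}\|g\|_* .$$

Any $\ell$ consecutive values of $\gamma_k$ sum to at most $3\ell$, and $1-e^{-2\ell/m}\ge0.86\,\ell/m$. As $\psi_N=0$,

$$|\psi_i|\le\frac{3m\ell\,e^{-2i/m}}{1-e^{-2\ell/m}}\|g\|_*\le3.5\,m^2e^{-2i/m}\|g\|_* .$$

Since $\nu_j|z_j|=\nu_j^2|\psi_j|$, it remains to bound $e^{4i/m}\sum_{j\ge i}\nu_j^2e^{-2j/m}$. For $i\ge2$ this is at most $1/\big(m(1-e^{-4/m})\big)\le1.03$. For $i\le1$ it is at most $e^2+1.03<8.5$. Finally, $3.5\cdot8.5<30$. □

#### 6.1.2. The backward argument

Let $z^\star=(1,0,\dots,0)^T$ and $E_t=\{z:z_i=0\text{ for }i>t\}$.

**Lemma 2.** *Let $T'\le N$ and $\varepsilon=1/(240m^2)$. Suppose $\mathcal Z_0=\{0\}$ and, for $t<T'$,*

$$\mathcal Z_{t+1}=\mathcal Z_t-\mathbb R_+\big(G(z^{(t)}-z^\star)+\eta^{(t)}\big),$$

*where $z^{(t)}\in\mathcal Z_t$, $\eta^{(t)}\in E_{t+1}$ and $\|\eta^{(t)}\|_*\le\varepsilon$. Then every $z\in\mathcal Z_{T'}$ satisfies $\|z-z^\star\|\ge\frac14e^{-4T'/m}$.*

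*Proof.* The sets $\mathcal Z_t$ are nested convex cones. Since $G$ is tridiagonal, $\mathcal Z_t\subseteq E_t$.

We claim that $\|z-z^\star\|_*>1/2$ on each of them. Otherwise, take the smallest $t$ for which some $z\in\mathcal Z_t$ has $\|z-z^\star\|_*\le1/2$. As $\|z^\star\|_*=1$, we have $z\ne0$ and $t\ge1$. Let $\alpha>0$ be the sum of the coefficients in a conic representation of $z$. Then

$$z=-\alpha\big(G(\bar z-z^\star)+\bar\eta\big), \tag{4}$$

where $\bar z$ and $\bar\eta$ are convex combinations of the $z^{(j)}$ and the $\eta^{(j)}$ with $j<t$. In particular, $\bar z\in\mathcal Z_{t-1}$ and $\|\bar\eta\|_*\le\varepsilon$.

Take the inner product of (4) with $\nu$. Using $G\nu=0$, $\langle\nu,z^\star\rangle=1$ and $|\langle\nu,\cdot\rangle|\le\|\cdot\|_*$, we obtain

$$\tfrac12\le\langle\nu,z\rangle=-\alpha\langle\nu,\bar\eta\rangle\le\alpha\varepsilon .$$

Since $\|z\|_*\le3/2$, equation (4) now gives

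$$\|G(\bar z-z^\star)\|_*\le\|z\|_*/\alpha+\varepsilon\le4\varepsilon .$$

The last coordinate of $\bar z-z^\star$ is zero, because $t-1<N$. Lemma 1(b) yields $\|\bar z-z^\star\|_*\le120m^2\varepsilon=1/2$. This contradicts the minimality of $t$ and proves the claim.

For $z\in E_{T'}$ we have $\|z-z^\star\|_*\le e^{4T'/m}\|\nu\|\,\|z-z^\star\|$. The lemma follows from (3). □

#### 6.1.3. Embedding the chain in a sparse problem

A *block* has coordinate set $S\sqcup Q$, orthonormal vectors $u_0,\dots,u_N$, and nested subspaces $V_0\subseteq\dots\subseteq V_N$. We use two kinds, each with an integer parameter $q\ge\ell^2$. In both, $u_0=\mathbf 1_S/\sqrt{|S|}$.

- **Sign block.** Let $S=\{\pm1\}^N$ and $Q=\{\pm1\}^N\times\{1,\dots,q\}$, so each coordinate carries a sign vector $\sigma$. For $i\in\mathcal S\setminus\{0\}$, the vector $u_i$ equals $\sigma_i/\sqrt{|S|}$ on $S$ and zero on $Q$. For $i\in\mathcal Q$, it equals $\sigma_i/\sqrt{|Q|}$ on $Q$ and zero on $S$. The space $V_t$ consists of the vectors whose restrictions to $S$ and to $Q$ each depend only on $\sigma_1,\dots,\sigma_t$.
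- **Indicator block** (for $\ell=1$ only). Let $|S|=1$ and $Q=\{1,\dots,N\}\times\{1,\dots,q\}$. For $i\ge1$, the vector $u_i$ is the normalized indicator of $\{i\}\times\{1,\dots,q\}$. Let $V_t=\mathrm{span}\{u_0,\dots,u_t\}$.

In both cases $V_t$ is closed under shrinkage, contains $u_0,\dots,u_t$, and is orthogonal to $u_i$ for $i>t$.

Let $U=[u_0,\dots,u_N]$. The block of *level* $a>0$ is the instance with

$$A^TA=H=I+U(G-I)U^T,\qquad\bar x=\ell^2a\,\mathbf 1_S,\qquad b=A\bar x .$$

We have $0\preceq H\preceq4I$. Since $H$ is singular, $A$ can be chosen with fewer rows than columns. Moreover,

$$U^TH=GU^T,\qquad HV_t\subseteq V_{t+1}\ \ (t<N),\qquad\|H\bar x\|_\infty=a . \tag{5}$$

The last identity follows from $H\bar x=a\sqrt{|S|}\,(u_0-\ell u_1)$ and $q\ge\ell^2$.

**Lemma 3.** *Given $s$, put $\tau=(3s/|Q|)^{1/4}$ for a sign block and $\tau=(s/q)^{1/2}$ for an indicator block.*

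*(a) If $\tau^2\le1/3$, then $\rho_-(A,s)\ge1/(23\ell^2)$.*

*(b) If $\ell=1$ and $\tau\le1$, then $1-5\tau\le\rho_-(A,s)\le\rho_+(A,s)\le1+5\tau$.*

*Proof.* Let $u$ be a unit vector in the span of $\{u_i:i\in\mathcal Q\}$. In a sign block, the fourth-moment bound for Rademacher sums gives $\|u\|_4^4\le3/|Q|$. In an indicator block, $\|u\|_\infty^2\le1/q$. In either case, the restriction of $u$ to any $s$ coordinates has norm at most $\tau$. Thus, for an $s$-sparse $x$, the vector $z=U^Tx$ satisfies $\|z_{\mathcal Q}\|\le\tau\|x_Q\|$.

(a) We have $x^THx=\|x\|^2-\|z\|^2+z^TGz$. When $\tau^2\le1/3$, this is at least

$$\big(\|x_S\|^2-\|z_{\mathcal S}\|^2\big)+\tfrac13\|x_Q\|^2+\big(z^TGz+\|z_{\mathcal Q}\|^2\big).$$

The first bracket is nonnegative. By Lemma 1(a), the last is at least $\|z_{\mathcal S}\|^2/(23\ell^2)$. The sum is therefore at least $\|x\|^2/(23\ell^2)$.

(b) Here $\mathcal S=\{0\}$, $G_{00}=1$, $G_{01}=-1$ and $\|G-I\|\le3$. Hence

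$$\big|x^THx-\|x\|^2\big|=|z^T(G-I)z|\le(2\tau+3\tau^2)\|x\|^2 .\qquad\square$$

Put $\chi=\sqrt{|Q|/|S|}\,/\ell$, which is at least 1. A *direct sum* of instances has a block-diagonal matrix and a concatenated signal.

**Lemma 4.** *Run a cone method on a direct sum that contains a block of level $a$. Let $0\le k_0\le T\le N$. Suppose that $\lambda_k\ge a$ for $k<k_0$, and*

$$\lambda_k\,e^{4(k-k_0+1)/m}\le\frac a{720\chi r^2}\qquad\text{for }k_0\le k<T. \tag{6}$$

*Then every $x\in\mathcal C_T$ satisfies $\|x-\bar x\|\ge\frac14\ell^2a\sqrt{|S|}\;e^{-4(T-k_0)/m}$.*

*Proof.* Restricting all vectors to the block gives a cone method for that block, so we may ignore the other coordinates.

If $k<k_0$ and $\mathcal C_k=\{0\}$, then $\|\nabla f(0)\|_\infty=a\le\lambda_k$ gives $g_k=0$. Hence $\mathcal C_{k_0}=\{0\}$.

Write $k=k_0+t$. If $\mathcal C_k\subseteq V_t$, then (5) and closure under shrinkage place both $\nabla f(y_k)$ and $g_k$ in $V_{t+1}$. By induction, $\mathcal C_k\subseteq V_t$ and $\lambda_k\xi_k\in V_{t+1}$.

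Apply the linear map $x\mapsto U^Tx/(\ell^2a\sqrt{|S|})$, which sends $\bar x$ to $z^\star$. By (2) and (5), the images $\mathcal Z_t$ of $\mathcal C_{k_0+t}$ obey the recursion of Lemma 2, with

$$\eta^{(t)}=\frac{\lambda_kU^T\xi_k}{\ell^2a\sqrt{|S|}}\in E_{t+1}.$$

Bessel's inequality and (3) give

$$\sum_j\nu_j|\langle u_j,\xi_k\rangle|\le\|\nu_{\mathcal S}\|\sqrt{|S|}+\|\nu_{\mathcal Q}\|\sqrt{|Q|}\le3\chi\sqrt{|S|}.$$

Thus, by (6),

$$\|\eta^{(t)}\|_*\le e^{4(t+1)/m}\,\frac{3\chi\lambda_k}{\ell^2a}\le\frac1{240m^2}.$$

Apply Lemma 2 with $T'=T-k_0$, and use $\|x-\bar x\|\ge\|U^T(x-\bar x)\|$. □

For Theorems 1 and 3 we use sign blocks with the following parameters. Given $\kappa$ and an integer $J\ge1$, set

$$\ell=\big\lfloor\sqrt{\kappa/23}\big\rfloor,\qquad q=2\cdot10^7J\ell^2 . \tag{7}$$

Then $23\ell^2\le\kappa\le92\ell^2$ and $\chi=\sqrt{2\cdot10^7J}$.

Consider a direct sum of such blocks with a common $N$, possibly with one extra coordinate on which $A=1$. If its signal has $\bar s\le J|S|$, then it belongs to $\mathcal P(\kappa)$. Indeed, for $s=5000\kappa\bar s$ we have $\tau^4\le15000\kappa J/q<1/9$, so Lemma 3(a) applies to each block.

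#### 6.1.4. Completing the proof

We need a sharpness inequality. Its proof uses the decomposition of Candès et al. (2006).

**Lemma 5.** *For an instance in $\mathcal P(\kappa)$, any $\lambda>0$ and any $x=\bar x+d$,*

$$\phi_\lambda(x)-\phi_\lambda(\bar x)\ \ge\ \frac\lambda2\|d\|_1+\frac34\lambda\sqrt{\bar s}\Big(\|d\|-\frac{27}8\kappa\lambda\sqrt{\bar s}\Big).$$

*Proof.* Let $\bar S$ be the support of $\bar x$, and put $\beta=\|d_{\bar S^c}\|_1$. Let $d'$ keep the entries of $d$ on $\bar S$ and its $144\kappa\bar s$ largest other entries in absolute value. Then $\|d-d'\|\le\beta/(12\sqrt{\kappa\bar s})$. Using $\|d'\|\le\sqrt\kappa\|Ad'\|$ and $\|A\|\le2$, we get

$$\|d'\|\le\sqrt\kappa\|Ad\|+\frac\beta{6\sqrt{\bar s}},\qquad\|d\|\le\sqrt\kappa\|Ad\|+\frac\beta{3\sqrt{\bar s}} .$$

Note that $\|d_{\bar S}\|_1\le\sqrt{\bar s}\|d'\|$. Applying the two bounds in turn,

$$\begin{aligned}\phi_\lambda(x)-\phi_\lambda(\bar x)-\tfrac\lambda2\|d\|_1&\ge\tfrac12\|Ad\|^2+\tfrac\lambda2\beta-\tfrac{3\lambda}2\|d_{\bar S}\|_1\\&\ge\tfrac12\|Ad\|^2-\tfrac32\lambda\sqrt{\kappa\bar s}\,\|Ad\|+\tfrac\lambda4\beta\\&\ge\tfrac12\|Ad\|^2-\tfrac94\lambda\sqrt{\kappa\bar s}\,\|Ad\|+\tfrac34\lambda\sqrt{\bar s}\,\|d\|.\end{aligned}$$

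The first two terms sum to at least $-\frac{81}{32}\kappa\lambda^2\bar s$. □

To prove Theorem 1, take one sign block with the parameters (7), $J=1$, and

$$a=\Lambda\lambda,\qquad r=\sqrt{\Lambda/(720e\chi)} .$$

We have $r\ge1$ for $\Lambda\ge\Lambda_0$, and $\lambda_{\max}=a$ by (5). Let $N$ be the smallest admissible integer that is at least $m/4$. The dimension is $(1+q)2^N$, and $m=\ell r$ has order $\sqrt{\kappa\Lambda}$.

For $T\le m/4$, condition (6) holds with $k_0=0$. Lemma 4 gives, for every $x\in\mathcal C_T$,

$$\|x-\bar x\|\ge\frac{\|\bar x\|}{4e}\ge\frac{\|\bar x\|}{11}=\frac{\ell^2\Lambda\lambda\sqrt{\bar s}}{11}>8\kappa\lambda\sqrt{\bar s}.$$

The last step uses $\kappa\le92\ell^2$ and $\Lambda\ge\Lambda_0$. So $x$ is not accurate.

Here $\phi_\lambda(\bar x)=\lambda\sqrt{\bar s}\|\bar x\|$. Lemma 5 therefore gives

$$\phi_\lambda(x)-\phi_\lambda(\bar x)\ge\tfrac34\cdot\tfrac{37}{64}\,\lambda\sqrt{\bar s}\,\|x-\bar x\|\ge0.03\,\phi_\lambda(\bar x).$$

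Finally, suppose $\omega_\lambda(x)\le\lambda/2$. Convexity gives $\phi_\lambda(x)-\phi_\lambda(\bar x)\le\frac\lambda2\|x-\bar x\|_1$. Lemma 5 would then make $x$ accurate, a contradiction. □

### 6.2. Proof of Theorem 2

Take an indicator block with $\ell=1$, $q=\lceil25s/\delta^2\rceil$, $a=\Lambda\lambda$ and $m=r=4N$. Lemma 3(b) gives the stated restricted eigenvalues.

Here $\chi=\sqrt{Nq}$. Let $N$ be the largest integer with

$$720e\,\sqrt{Nq}\,(4N)^2\le\Lambda .$$

For large $\Lambda$, both $N$ and the dimension $1+Nq$ have order $\Lambda^{2/5}$, with constants depending on $q$. Condition (6) holds with $k_0=0$ for all $T\le N$. Lemma 4 gives $\|x-\bar x\|\ge\|\bar x\|/(4e)\ge\|\bar x\|/11$. □

### 6.3. Proof of Theorem 3

Use the parameters (7), with $J=2$ for Part 1 and $J=\lceil\log_2\Lambda\rceil+1$ for Part 2. Put

$$B=1440\chi,\qquad r=\frac{\Lambda^{1/(2K)}}{\sqrt{eB}},\qquad m=\ell r .$$

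The restrictions on $K$ ensure $r\ge1$ when $c$ is small enough. Fix an admissible $N\ge Km/4$. Since $B$ has order $\sqrt J$, it suffices in both parts to treat schedules with $T\le Km/4$.

We first find a time after which the schedule falls too fast. Set $\lambda_{-1}=\lambda_{\max}$. We claim that some $k_0\in\{0,\dots,T-1\}$ satisfies

$$\lambda_k\,e^{4(k-k_0+1)/m}\le\frac{\lambda_{k_0-1}}{Br^2}\qquad\text{for all }k_0\le k<T. \tag{8}$$

Suppose not. Start with $k_0=0$ and choose an index $k$ that violates (8). Move $k$ to the last index with the same value $\lambda_k$, which preserves the violation. Repeat with $k_0=k+1$ until $k=T-1$.

Each round ends with a different value of the schedule, so there are at most $K$ rounds. Multiplying the violated inequalities and using $Br^2\ge1$ gives

$$\lambda\,e^{4T/m}>\lambda_{\max}(Br^2)^{-K}=\lambda\,e^K .$$

This contradicts $T\le Km/4$ and proves the claim.

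Now suppose the instance has $\bar s\le J|S|$ and contains a block of level $a\in[\lambda_{k_0-1}/2,\ \lambda_{k_0-1}]$. Monotonicity gives $\lambda_k\ge a$ for $k<k_0$, and (8) implies (6). Apply Lemma 4, and then (6) at $k=T-1$. Every $x\in\mathcal C_T$ satisfies

$$\|x-\bar x\|\ \ge\ 180\,\chi r^2\ell^2\lambda\sqrt{|S|}\ >\ 8\kappa\lambda\sqrt{J|S|}\ \ge\ 8\kappa\lambda\sqrt{\bar s}.$$

It remains to supply such a block.

For Part 1, take one block of level $\lambda_{k_0-1}$ and one extra coordinate with $A=1$ and signal $\lambda_{\max}$.

For Part 2, take the direct sum of the blocks of levels $2^{-j}\lambda_{\max}$, for $0\le j<J$. This instance does not depend on the schedule. It always contains a suitable level, because $\lambda\le\lambda_{k_0-1}\le\lambda_{\max}$.

Both instances have $\|A^Tb\|_\infty=\lambda_{\max}$ and $\bar s\le J|S|$, so both belong to $\mathcal P(\kappa)$. □

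### 6.4. Proof of Theorem 4

Consider a stage with parameter $\mu>0$. Let $x^\star$ minimize $\phi_\mu$, and put $R=\kappa\mu\sqrt{\bar s}$. Lemma 5 gives $\|x^\star-\bar x\|\le\frac{27}8R$.

By Beck & Teboulle (2009, Theorem 4.4), $M$ steps of FISTA with step size $1/4$, started at $x$, return a point $x'$ with

$$\phi_\mu(x')-\phi_\mu(x^\star)\le\frac{8\|x-x^\star\|^2}{(M+1)^2}.$$

Suppose $\|x-\bar x\|\le D$, where $D\ge8R$. Then $\|x-x^\star\|^2\le2.03D^2$. Take $M=\lfloor20\sqrt{\kappa D/R}\rfloor$. Lemma 5 and $\phi_\mu(x^\star)\le\phi_\mu(\bar x)$ give

$$\|x'-\bar x\|\le\frac{32\cdot2.03\,\kappa D^2}{3(M+1)^2R}+\frac{27}8R\le\frac D{16}+\frac{27D}{64}<\frac D2 .$$

Begin with the bound $D=8\kappa\mu'\sqrt{\bar s}$ for some $\mu'>\mu$. Restart and halve $D$ until $D\le8R$. The number of steps is at most

$$20\sqrt{8\kappa\mu'/\mu}\,\sum_{j\ge0}2^{-j/2}\le200\sqrt{\kappa\mu'/\mu}.$$

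The restart lengths depend only on $\kappa$ and $\mu'/\mu$.

The origin meets the initial bound with $\mu'=\lambda_{\max}$, because

$$\|\bar x\|^2/\kappa\le\|A\bar x\|^2=\langle\bar x,A^Tb\rangle\le\lambda_{\max}\sqrt{\bar s}\,\|\bar x\| .$$

Run the stages $\mu=\lambda_{\max}\Lambda^{-j/K}$ for $j=1,\dots,K$. Each costs at most $200\sqrt\kappa\,\Lambda^{1/(2K)}$ steps, and the last one ends at an accurate point. □
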